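\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}

\title{Sliding modes for optimal Load Frequency Control with time-varying demand and arbitrary initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies optimal Load Frequency Control (OLFC) when the demand is unknown and varies in time. The network is lossless and nonlinear, with voltage dynamics, second order turbine-governor dynamics and linear-quadratic costs. Only a bound on the parameters, on the demand and on its first three derivatives is known, and a uniformly secure optimal operating point is assumed to exist. We design a distributed sliding mode controller with a continuous input and a supervisor. If the optimal power transfers drift slowly enough relative to a prescribed frequency band, then from every initial state there is a finite time after which the marginal costs are exactly equal and the frequencies stay in the band. The total demand need not vary slowly. The result holds with probability one in general, and deterministically when the operating point converges. As a consequence, frequency regulation and economic dispatch can be achieved together if and only if the derivative of the optimal transfers tends to zero.
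\end{abstract}

\section{Introduction}
Load Frequency Control adjusts generation so that the frequency of a power network returns to its nominal value. In optimal Load Frequency Control (OLFC), the control areas must also share the demand at the least cost. The usual motivation is that renewable sources make the net demand fluctuate. Most convergence results, however, assume a constant demand and, for nonlinear models, an initial state close to the desired equilibrium.

Our starting point is the work of Trip, Cucuzzella, De Persis, van der Schaft and Ferrara \cite{source}. They use a sliding mode to make the second order turbine-governor system passive. Their Theorem~1 gives local asymptotic convergence for a constant demand, under an assumed bound on a state dependent term in the sliding dynamics. Other schemes allow for general generation dynamics \cite{kasis}, more general costs and communication graphs \cite{sp}, or delays \cite{li}. Local exponential convergence is proved in \cite{weit}. Global results for nonlinear networks are known for decentralized integral control \cite{zhao} and droop control \cite{schiffer}, neither of which achieves both goals of OLFC.

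Time-varying demand has mainly been treated with internal models. In \cite{tbd}, OLFC is achieved for a particular class of demands generated by a known linear exosystem, without turbine-governor dynamics. Exosystems with unknown parameters appear in \cite{wang}. The authors of \cite{silani} allow known nonlinear exosystems, obtain approximate OLFC locally, and leave exact OLFC for wider classes of demands as a challenge. Finite-time dispatch is obtained in \cite{rinaldi} with observers that reconstruct the unknown power from measured voltage angles, and in \cite{baranwal} by a distributed optimization algorithm that is given the load.

\subsection{Main contributions}
We keep the model, the costs and the local measurements of \cite{source}. Let $p(t)$ be the vector of optimal transfers, that is, optimal generation minus demand. We assume a known bound on the parameters and on the demand with its first three derivatives. For the convergence results we also assume that the network can carry $p(t)$ at an operating point where the Hessian of the potential energy is uniformly positive definite. With a new controller we strengthen \cite[Theorem~1]{source} in four ways.

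\begin{enumerate}
\item \emph{The demand may vary and needs no model.} If $|\dot p|$ is eventually below a fixed fraction of a prescribed band $b(t)$, the frequencies eventually stay in that band and the dispatch error is $O(b(t))$.
\item \emph{The marginal costs become equal in finite time.} Under the same condition, they then remain exactly equal while the demand keeps changing.
\item \emph{The initial state is arbitrary.} This holds with probability one for a randomized supervisor. It holds for every solution, with a deterministic supervisor, if the operating point converges, and in particular for a constant demand. The bounds needed for sliding are proved instead of assumed.
\item \emph{The condition on the demand is sharp.} No input achieves both goals of OLFC unless $\dot p\to0$. If $\dot p\to0$, the proposed controller achieves both, with a band that shrinks slowly enough.
\end{enumerate}
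To the best of our knowledge, this is the first characterization, without an exosystem, of the demands for which OLFC is solvable in this model. Compared with \cite{source}, the controller exchanges two scalars instead of one, and it needs a common clock and an alarm message.

The design follows \cite{source} in letting passivity determine the sliding manifold, but the manifold is different. We impose equal marginal costs and a zero cost-weighted mean frequency. The common price then acts as a constraint force that does no work. Pairing a price with a weighted mean frequency is familiar from the integral controller of \cite{dg}. We also use exact differentiators \cite{levant03}, the twisting algorithm \cite{levant93,orlov}, exact dynamic averaging \cite{chen}, and a search through a dense sequence in the spirit of \cite{mart}.

\subsection{Outline}
Section~\ref{s:model} describes the model. Section~\ref{s:opt} states the objectives and derives the necessary condition. Section~\ref{s:pass} studies the network on the manifold. The controller is given in Section~\ref{s:ctrl} and analyzed in Section~\ref{s:main}. Section~\ref{s:case} works out a two-area example, and Section~\ref{s:concl} concludes.

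\section{Nonlinear power network model}\label{s:model}
The network has $n\ge2$ control areas, joined by lossless lines that form a connected graph. Area $i$ has voltage angle $\delta_i$, frequency deviation $f_i$, voltage $V_i$, turbine power $P_{ti}$, governor output $P_{gi}$, demand $P_{di}(t)$ and input $u_i$. The susceptances satisfy $B_{ij}=B_{ji}<0$ on lines, $B_{ij}=0$ for other pairs $i\ne j$, and $B_{ii}\le\sum_{j\ne i}B_{ij}$.

As in \cite{source}, the time constants $T_p,T_V,T_t,T_g$, the gains $K_p$, the speed regulation coefficients $R$ and the reactance differences $X=X_d-X_d'$ are positive diagonal matrices. The exciter voltage $\overline E_f$ is constant. Put $M=K_p^{-1}T_p$, $D=K_p^{-1}$, $\mathcal T=X^{-1}T_V$ and
\[
U(\delta,V)=\tfrac12V^TE(\delta)V-V^TX^{-1}\overline E_f,\qquad
E_{ii}=X_i^{-1}-B_{ii},\qquad E_{ij}=B_{ij}\cos(\delta_i-\delta_j)\quad(i\neq j).
\]
The exported power is $P_e=\nabla_\delta U$, and $\one^TP_e=0$. The flux-decay model of \cite{source} reads
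\begin{equation}\label{net}
\dot\delta=f,\qquad M\dot f=-Df+P_t-P_d-P_e,\qquad
\mathcal T\dot V=-\nabla_VU=-E(\delta)V+X^{-1}\overline E_f,
\end{equation}
with the turbine-governor dynamics
\begin{equation}\label{tg}
T_t\dot P_t=-P_t+P_g,\qquad T_g\dot P_g=-R^{-1}f-P_g+u .
\end{equation}
The generation cost of area $i$ is $\frac12\mathcal Q_iP_{ti}^2+\mathcal R_iP_{ti}+\mathcal C_i$, with $\mathcal Q_i>0$.

\begin{assumption}\label{a1}(\textbf{Available information})
Area $i$ measures $f_i,P_{ti},P_{gi}$ and knows $\mathcal Q_i,\mathcal R_i$. The demand is not measured. It is twice differentiable, with a Lipschitz second derivative. The areas share a constant $c_0\ge n$ such that
\begin{itemize}
\item $T_{pi},T_{Vi},T_{ti},T_{gi},K_{pi},R_i,X_i$ and $\mathcal Q_i$ lie in $[1/c_0,c_0]$;
\item $|B_{ij}|$, $|\overline E_{fi}|$, $|\mathcal R_i|$ and $|P_{di}^{(l)}(t)|$, for $0\le l\le3$, are at most $c_0$.
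\end{itemize}
\end{assumption}

Throughout, $|\cdot|$ is the Euclidean norm and $\partial=d/dt$. The letter $c$ denotes positive constants that depend only on $c_0$ and may change between occurrences. A property holds \emph{eventually} if it holds after a finite time, which may depend on the solution. Statements about derivatives of absolutely continuous functions hold almost everywhere.

\begin{definition}(\textbf{Frequency band})
A band is a nonincreasing function $b:[0,\infty)\to(0,1]$ such that $(1+t)b(t)$ is nondecreasing.
\end{definition}

Constants in $(0,1]$, $1/\ln(e+t)$ and $1/(1+t)$ are examples. Every band is continuous and satisfies $b(t)\ge b(0)/(1+t)$. Moreover, for $\gamma>0$,
\begin{equation}\label{band}
b(s)\le(1+t-s)\,b(t)\quad(s\le t),\qquad
\int_0^te^{-\gamma(t-s)}b(s)\,ds\le(\gamma^{-1}+\gamma^{-2})\,b(t).
\end{equation}

\begin{lemma}\label{l:volt}(\textbf{Voltages and power flows})
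Let Assumption~\ref{a1} hold. Every solution to \eqref{net} eventually satisfies $|V|+|P_e|\le c$. For every band $b$,
\[
\limsup_{t\to\infty}|\dot P_e|/b\le c\limsup_{t\to\infty}|f|/b .
\]
\end{lemma}
\begin{IEEEproof}
By diagonal dominance, $E(\delta)\succeq X^{-1}$ for all $\delta$. The Lyapunov function $\xi^T\mathcal T\xi$ therefore shows that solutions to $\mathcal T\dot\xi=-E(\delta(t))\xi+d$ satisfy
\begin{equation}\label{contr}
|\xi(t)|\le ce^{-(t-t')/c}|\xi(t')|+c\int_{t'}^te^{-(t-s)/c}|d(s)|\,ds,\qquad t\ge t'.
\end{equation}
Taking $\xi=V$ gives the first claim. Next take $\xi=\dot V$, for which $d=-\dot EV$ and eventually $|d|\le c|f|$. The second claim follows from \eqref{band} and $|\dot P_e|\le c(|f|+|\dot V|)$.
\end{IEEEproof}

We write $V^*(\delta)=E(\delta)^{-1}X^{-1}\overline E_f$ for the steady state voltage. This map is smooth, $2\pi$-periodic in each angle, and bounded by $c$ together with its derivative.

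\section{Optimal frequency regulation}\label{s:opt}
Let $q=\mathcal Q^{-1}\one$, and let $\av x=q^Tx/q^T\one$ denote the cost-weighted mean of $x\in\R^n$. The cheapest generation with total $\one^TP$ is the one with equal marginal costs, namely
\begin{equation}\label{opt}
\Opt(P)=q\,\frac{\one^T(P+\mathcal Q^{-1}\mathcal R)}{\one^Tq}-\mathcal Q^{-1}\mathcal R .
\end{equation}
The optimal generation and the \emph{optimal transfers} are
\[
P_t^{opt}(t)=\Opt(P_d(t)),\qquad p(t)=P_t^{opt}(t)-P_d(t).
\]
A change of the demand in the direction $q$ does not change $p$.

\begin{objective}(\textbf{Frequency regulation})
$\lim_{t\to\infty}f(t)=0$.
\end{objective}
\begin{objective}(\textbf{Economic dispatch})
$\lim_{t\to\infty}\big(P_t(t)-P_t^{opt}(t)\big)=0$.
\end{objective}

For a constant demand these are the objectives of \cite{source}. For a varying demand they can conflict. The next lemma applies to every input, including one computed centrally with knowledge of the future demand.

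\begin{lemma}\label{l:nec}(\textbf{A necessary condition})
Let Assumption~\ref{a1} hold. For $h>0$ define the average drift
$m_h(t)=h^{-2}\int_0^h\!\int_0^h\dot p(t+s+s')\,ds\,ds'$.
Every solution to \eqref{net} satisfies
\begin{equation}\label{lower}
\limsup_{t\to\infty}|m_h|\le c\,(1+h^{-2})\limsup_{t\to\infty}\big(|f|+|P_t-P_t^{opt}|\big).
\end{equation}
In particular, Objectives~1 and~2 together imply $\dot p\to0$.
\end{lemma}
\begin{IEEEproof}
We have $h^2m_h(t)=\int_t^{t+h}\big(p(s+h)-p(s)\big)ds$, and \eqref{net} gives
\[
p=P_e+M\dot f+Df-(P_t-P_t^{opt}).
\]
Let $J$ be the upper limit on the right of \eqref{lower}. By Lemma~\ref{l:volt} with $b=1$, the term $P_e$ contributes at most $cJ$ to $\limsup|m_h|$. After integration, $M\dot f$ contributes at most $ch^{-2}J$. The other two terms contribute at most $ch^{-1}J$. This proves \eqref{lower}.

Since $|\ddot p|\le c$, we have $|m_h-\dot p|\le ch$. If $J=0$, then $\limsup|\dot p|\le ch$ for every $h>0$.
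\end{IEEEproof}

For sufficiency, the network must be able to carry the optimal transfers.

\begin{assumption}\label{a2}(\textbf{Secure optimal operating point})
There are $\kappa>0$ and a continuous curve $(\overline\delta(t),\overline V(t))$ such that, for all large $t$,
\[
P_e(\overline\delta,\overline V)=p(t),\qquad \overline V=V^*(\overline\delta),
\]
and the Hessian of $U$ at $(\overline\delta,\overline V)$ is at least $\kappa I$ on the subspace $q^\perp\times\R^n$.
\end{assumption}

The controller knows neither the curve nor $\kappa$. For a constant demand, Assumptions~3 and~4 of \cite{source} imply Assumption~\ref{a2}. Indeed, they make the Hessian positive definite in the angle differences and voltages \cite[proof of Lemma~2]{source}, and a vector in $q^\perp$ is determined by its differences along the lines.

\section{Incremental passivity of the constrained network}\label{s:pass}
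The network is incrementally passive with supply rate $f^T(P_t-P_t^{opt})$ near a constant secure operating point \cite{tbd}. If the marginal costs are equal, then $P_t-P_t^{opt}=q\mu$ for a scalar price error $\mu$, and the supply is $\mu\,q^Tf$. It therefore vanishes on the manifold
\begin{equation}\label{manifold}
\mathcal Q_1P_{t1}+\mathcal R_1=\dots=\mathcal Q_nP_{tn}+\mathcal R_n,\qquad \av f=0,
\end{equation}
whatever the values of $\mu$, $M$ and $D$. We now quantify this observation, allowing for a moving operating point and for small violations of \eqref{manifold}.

Let the columns of $N\in\R^{n\times(n-1)}$ be an orthonormal basis of $q^\perp$. Write $\delta=Nx+\av\delta\one$, and define $\overline x$ from $\overline\delta$ in the same way. With $y=\av f$ we have $f=N\dot x+y\one$. Suppose that
\begin{equation}\label{offset}
P_t=P_t^{opt}+q\mu+\tilde r
\end{equation}
for a scalar $\mu(t)$ and a vector $\tilde r(t)$. Multiplying the frequency equation by $N^T$ eliminates $\mu$:
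\begin{equation}\label{red}
M_N\ddot x+D_N\dot x=N^T(p-P_e)+\varphi,\qquad
\varphi=N^T(\tilde r-M\one\dot y-D\one y).
\end{equation}
Here $M_N=N^TMN$ and $D_N=N^TDN$ are positive definite. Put $z=(x-\overline x,\dot x,V-\overline V)$.

\begin{lemma}\label{l:iss}(\textbf{Local tracking of the operating point})
Let Assumptions~\ref{a1} and~\ref{a2} hold. There are $\varrho>0$, $C>0$ and $\gamma\in(0,\frac12)$, depending only on $c_0$ and $\kappa$, with the following property. Let $t'$ be large and $|z(t')|\le\varrho$. If \eqref{offset} and $|\varphi|+|\dot p|\le\varrho$ hold on $[t',t]$, then
\[
|z(t)|\le Ce^{-\gamma(t-t')}|z(t')|+C\int_{t'}^te^{-\gamma(t-s)}\big(|\varphi|+|\dot p|\big)\,ds .
\]
\end{lemma}
\begin{IEEEproof}
Let $\xi=(x,V)$, $\overline\xi=(\overline x,\overline V)$ and $\tilde U(\xi)=U(Nx,V)=U(\delta,V)$. Then $\nabla\tilde U(\overline\xi)=(N^Tp,0)$ and $\nabla^2\tilde U(\overline\xi)\succeq\kappa I$. By the implicit function theorem, $\overline\xi$ is differentiable and $|\dot{\overline\xi}|\le|\dot p|/\kappa$.

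Put $G=(G_x,G_V)=\nabla\tilde U(\xi)-\nabla\tilde U(\overline\xi)$. The dynamics become
\[
M_N\ddot x=-D_N\dot x-G_x+\varphi,\qquad \mathcal T\dot V=-G_V .
\]
The second and third derivatives of $\tilde U$ are bounded by $c$ within distance one of $\overline\xi$. Hence $\nabla^2\tilde U\succeq\frac\kappa2I$ on a ball of fixed radius about $\overline\xi$, and there $(\xi-\overline\xi)^TG\ge\frac\kappa2|\xi-\overline\xi|^2$.

We use the Bregman storage function of \cite{tbd} and a cross term as in \cite{weit}:
\begin{align*}
\mathcal S_1&=\tfrac12\dot x^TM_N\dot x+\tilde U(\xi)-\tilde U(\overline\xi)-\nabla\tilde U(\overline\xi)^T(\xi-\overline\xi),\\
\mathcal S_2&=(x-\overline x)^TM_N\dot x+\tfrac12(x-\overline x)^TD_N(x-\overline x)+\tfrac12(V-\overline V)^T\mathcal T(V-\overline V).
\end{align*}
Differentiation gives
\begin{align*}
\dot{\mathcal S}_1&=-\dot x^TD_N\dot x-G_V^T\mathcal T^{-1}G_V+\dot x^T\varphi-(\xi-\overline\xi)^T\nabla^2\tilde U(\overline\xi)\dot{\overline\xi},\\
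\dot{\mathcal S}_2&\le\dot x^TM_N\dot x-(\xi-\overline\xi)^TG+C|z|\big(|\varphi|+|\dot p|\big).
\end{align*}
For a small fixed $\alpha>0$, the function $\mathcal S=\mathcal S_1+\alpha\mathcal S_2$ lies between two positive multiples of $|z|^2$ on the ball. For a small $\gamma>0$ it satisfies there
\[
\dot{\mathcal S}\le-2\gamma\mathcal S+C\sqrt{\mathcal S}\,\big(|\varphi|+|\dot p|\big).
\]
If $\varrho$ is small, this inequality keeps the solution in the ball. Integrating the resulting linear inequality for $\sqrt{\mathcal S}$ proves the claim.
\end{IEEEproof}

\section{Distributed sliding mode control}\label{s:ctrl}
The controller must reach \eqref{manifold} from any state, using local measurements and messages between neighbours.

\begin{assumption}\label{a3}(\textbf{Communication})
The communication graph is undirected and connected, and neighbours exchange signals continuously. The areas share a clock. A message forwarded from neighbour to neighbour reaches all areas within one time unit.
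\end{assumption}

We set $\sgn0=[-1,1]$ and read discontinuous equations as differential inclusions, which covers all Filippov solutions. The two ends of a communication link use opposite values of $\sgn$. We write $\sat s=\max\{-1,\min\{1,s\}\}$.

\subsection{Three sliding mode components}
The following components are known. We quote the first and include short proofs of the other two.

\begin{lemma}\label{l:diff}(\textbf{Exact differentiation} \cite{levant03})
For each order $m\ge1$ there are $k_0,\dots,k_m>0$ with the following property. For $L>0$ and a continuous signal $g$, consider
\[
\dot{\hat g}_j=-k_jL^{\frac{j+1}{m+1}}|\hat g_0-g|^{\frac{m-j}{m+1}}\sgn(\hat g_0-g)+\hat g_{j+1},\qquad 0\le j\le m,\qquad\hat g_{m+1}=0 .
\]
If $g^{(m)}$ eventually exists and is $L$-Lipschitz, then every solution eventually satisfies $\hat g_j=g^{(j)}$ for $0\le j\le m$.
\end{lemma}

For a locally absolutely continuous signal $g(t)\in\R^n$, let $\mathcal A[g]$ denote the output $\lambda$ of the distributed filter
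\begin{equation}\label{avg}
\lambda_i=g_i+\xi_i,\qquad q_i\dot\xi_i=-\beta\sum_{j\in\mathcal N_i^{com}}\sgn(\lambda_i-\lambda_j),\qquad\xi_i(0)=0,
\end{equation}
where $\mathcal N_i^{com}$ is the set of communication neighbours of area $i$.

\begin{lemma}\label{l:avg}(\textbf{Exact averaging}, cf.\ \cite{chen})
Let Assumption~\ref{a3} hold. If eventually $\sum_iq_i|\dot g_i|\le\beta-1$, then eventually $\mathcal A[g]=\av g\one$.
\end{lemma}
\begin{IEEEproof}
The quantity $q^T\xi$ is conserved, so $\tilde\lambda=\lambda-\av g\one$ satisfies $q^T\tilde\lambda=0$. Hence $\min_i\tilde\lambda_i\le0\le\max_i\tilde\lambda_i$. By connectivity, $Y=\frac12\sum_iq_i\tilde\lambda_i^2$ eventually satisfies
\[
\dot Y=\sum_iq_i\tilde\lambda_i\dot g_i-\beta\sum_{\text{links }\{i,j\}}|\tilde\lambda_i-\tilde\lambda_j|\le-\max_i|\tilde\lambda_i|\le-\sqrt{2Y/\one^Tq}.
\]
Thus $Y$ reaches zero in finite time and stays there.
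\end{IEEEproof}

\begin{lemma}\label{l:twist}(\textbf{Twisting algorithm}, cf.\ \cite{levant93,orlov})
Let $a_1,a_2>0$ and $|d(t)|\le W-1$. Every solution to
\[
a_2\ddot\sigma+a_1\dot\sigma+\sigma=-W(2\sgn\sigma+\sgn\dot\sigma)+d
\]
is eventually zero.
\end{lemma}
\begin{IEEEproof}
We use a Lyapunov function of the type introduced in \cite{sfm}. Let $H=\frac12a_2\dot\sigma^2+\frac12\sigma^2+2W|\sigma|$ and $G=a_2\sigma\dot\sigma+\frac12a_1\sigma^2$. Then $\dot H\le-|\dot\sigma|$ and $\dot G\le a_2\dot\sigma^2-|\sigma|$. The solution stays in a bounded sublevel set of $H$, on which $|G|=O(H^{3/2})$ and $H=O(\dot\sigma^2+|\sigma|)$. Also $H^{1/2}\ge\sqrt{a_2/2}\,|\dot\sigma|$.

For small $\alpha>0$, the function $Y=H^{3/2}+\alpha G$ is therefore comparable to $H^{3/2}$, and $\dot Y\le-\alpha(\dot\sigma^2+|\sigma|)\le-\alpha'Y^{2/3}$ for some $\alpha'>0$.
\end{IEEEproof}

\subsection{The controller}
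The gains are $\Lambda\ge1$, $\varepsilon\in(0,1]$ and $W,K,L,\beta>0$. All controller states start at zero. Put
\[
\Pi=(1+\varepsilon\partial)^3,\qquad F=\Pi f .
\]
Area $i$ forms an estimate $\hat F_i$ of $F_i$ by applying the differentiator of order three to $f_i$. It also computes $\hat\delta_i=\int_0^t\hat F_i\,ds$. The areas run two copies of \eqref{avg} and generate power references $\theta_i$ by
\begin{equation}\label{ref}
\hat s=\mathcal A[\hat F],\qquad \Pi\psi=\omega,\qquad\Pi r=\rho,\qquad\lambda=\mathcal A[\psi],\qquad
\theta_i=q_i(\lambda_i-\mathcal R_i)+a\,r_i .
\end{equation}
Here $\lambda_i$ is the local price, and $r_i$ is an offset used to recover from large deviations. The filter inputs depend on the mode:
\begin{equation}\label{relay}
\begin{aligned}
&\text{dispatch mode:}&\quad\omega_i&=-\Lambda\sgn\hat s_i,&\quad\rho_i&=0;\\
&\text{recovery mode:}&\omega_i&=0,&\rho_i&=-\Lambda\sgn(\hat F_i+\sat\chi_i).
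\end{aligned}
\end{equation}
The supervisor below selects the mode, the gate $a(t)\in[0,1]$ and the angle error $\chi$.

An inner loop makes the turbine follow $\theta_i$. Fix a smooth function $\eta_0$ supported in $(0,1)$ with $\int_0^1e^s\eta_0(s)\,ds=1$. Define the tracking error $\tilde P_i=P_{ti}-\theta_i$ and the sliding function
\begin{equation}\label{sigma}
\sigma_i=\dot{\tilde P}_i+\tilde P_i+\eta_i,\qquad
\eta_i(t)=\eta_0(t-j)\sat\tilde P_i(j)\quad\text{for }t\in[j,j+1),\ j=0,1,\dots
\end{equation}
The sampled term $\eta_i$ is a deadbeat correction, which turns exponential into finite-time convergence; compare \cite{kara}. Applying the differentiator of order two to $\tilde P_i$ gives estimates $\hat\sigma_{0i}$ of $\sigma_i$ and $\hat\sigma_{1i}$ of $\dot\sigma_i$. The input is
\begin{equation}\label{input}
u_i=-KP_{gi}+(1+K)v_i,\qquad\dot v_i=-v_i+w_i,\qquad w_i=-W(2\sgn\hat\sigma_{0i}+\sgn\hat\sigma_{1i}).
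\end{equation}
In particular, $u$ is continuous.

\subsection{The supervisor}
The supervisor uses a band $b$ and a sequence $\zeta_1,\zeta_2,\dots$ in the torus $\mathbb T^n=(\R/2\pi\mathbb Z)^n$. Area $i$ needs only the $i$-th coordinate of $\zeta_k$. Starting from $t_0=\ell_0=0$, define
\begin{equation}\label{sup}
\tau_k=\inf\Big\{t\ge t_{k-1}+\ell_{k-1}:\max_i|f_i(t)|\ge b(t)\Big\},\qquad
\ell_k=\frac{k}{b(\tau_k)},\qquad t_k=\tau_k+2+\ell_k .
\end{equation}
We call $\tau_k$ the $k$-th \emph{alarm}. If $\tau_k=\infty$, there are no further alarms. An area that detects a violation sends out its time stamp, and all areas forward and keep the earliest one. They thus know $\tau_k$ by the time $\tau_k+1$.

The mode is recovery on the intervals $[\tau_k+2,t_k]$ and dispatch at all other times. On the $k$-th recovery interval, $\chi=\hat\delta-\zeta_k$, where the representative of $\zeta_k$ in $\R^n$ is chosen so that $\chi(\tau_k+2)\in[-\pi,\pi)^n$. The gate $a$ equals one on recovery intervals and zero outside the intervals $(\tau_k+1,t_k+1)$. It follows a fixed smooth ramp in between.

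\begin{remark}(\textbf{Distributed control and existence of solutions})
Neighbours exchange only $\lambda_i$, $\hat s_i$ and alarm times. Alarms are at least two time units apart. Between sampling and switching times, the closed loop is an upper semicontinuous inclusion with compact convex values. The voltage is bounded by \eqref{contr}, and the right-hand side grows at most linearly in the other states. Hence solutions exist, and each extends to $[0,\infty)$.
\end{remark}

\section{Stability analysis and main result}\label{s:main}
We first prove that sliding occurs from every initial state. The difficulty is that the perturbations to be dominated depend on the state, and hence on the gains. We resolve this by choosing
\[
\Lambda,\quad1/\varepsilon,\quad W,\quad K,\quad L,\quad\beta
\]
in this order, each sufficiently large in terms of $c_0$ and the preceding ones.

\begin{lemma}\label{l:track}(\textbf{Exact tracking by the turbines})
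Let Assumptions~\ref{a1} and~\ref{a3} hold, and fix any $\Lambda\ge1$ and $\varepsilon\in(0,1]$. If $W,K,L,\beta$ are sufficiently large in turn, then along every solution $f,V,P_t,P_g,u$ are bounded, and eventually
\begin{equation}\label{Pt}
P_t=\theta=q\av\psi-\mathcal Q^{-1}\mathcal R+a\,r,\qquad|\theta^{(j)}|\le c\Lambda\varepsilon^{-j}\quad(0\le j\le3).
\end{equation}
\end{lemma}
\begin{IEEEproof}
In the supremum norm, the filters $(1+\varepsilon\partial)^{-1}$ and $\varepsilon\partial(1+\varepsilon\partial)^{-1}$ have gains at most $1$ and $2$. Since $|\omega_i|,|\rho_i|\le\Lambda$, we get
\begin{equation}\label{filt}
|\psi_i^{(j)}|,\ |r_i^{(j)}|\le(2/\varepsilon)^j\Lambda\qquad(0\le j\le3),
\end{equation}
regardless of the other signals. For large $\beta$, Lemma~\ref{l:avg} gives $\lambda=\av\psi\one$ eventually. This proves the formula and the bounds for $\theta$ in \eqref{Pt}.

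Fix an area and drop its index. With $T_K=T_g/(1+K)$, equations \eqref{tg} and \eqref{input} give
\begin{equation}\label{gov}
T_K\dot P_g=-P_g+v-\frac{f}{(1+K)R},\qquad|v|\le3W .
\end{equation}
Require $(1+K)RD\ge4$. By Lemma~\ref{l:volt}, the function $Y=M|f|+2T_t|P_t|+3T_K|P_g|$ eventually satisfies
\[
\dot Y\le-\tfrac14D|f|-|P_t|-|P_g|+c+9W\le-Y/c+c+9W .
\]
Hence $f,P_t,P_g,u$ are bounded. Moreover, eventually $|f|+|P_t|+|\dot f|\le c(1+W)$, with $c$ independent of $K$.

From \eqref{tg}, \eqref{sigma}, \eqref{input} and \eqref{gov},
\[
(1+T_K\partial)(1+T_t\partial)\sigma=w-\frac{f+\dot f}{(1+K)R}-(1+T_K\partial)(1+T_t\partial)(\dot\theta+\theta-\eta).
\]
Since $T_K\le c_0$, the last term is eventually at most $c\Lambda\varepsilon^{-3}$ in absolute value, independently of $W$ and $K$. Choose $W$ to exceed this bound by $2$. Then choose $K$ so large that the term containing $f+\dot f$ is eventually at most $1$ in absolute value.

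By \eqref{gov} and its derivative, $P_g,\dot P_g,\ddot P_g$ are eventually bounded in terms of $c_0,W,K$. Hence $\tilde P^{(3)}$ is eventually bounded in terms of $c_0,\Lambda,\varepsilon,W,K$. For large $L$, Lemma~\ref{l:diff} shows that the estimates of $\sigma$ and $\dot\sigma$ are eventually exact. Lemma~\ref{l:twist} then gives $\sigma=0$ eventually.

Integrating $\sigma=0$ over $[j,j+1]$ yields
\[
\tilde P(j+1)=e^{-1}\big(\tilde P(j)-\sat\tilde P(j)\big).
\]
This sequence reaches zero in finitely many steps. From then on $\eta=0$ and $\tilde P=0$.
\end{IEEEproof}

From here on, $C$ denotes constants that depend only on $c_0$, the gains and, when Assumption~\ref{a2} is in force, $\kappa$.

\begin{lemma}\label{l:slide}(\textbf{Convergence to the sliding manifold})
Let Assumptions~\ref{a1} and~\ref{a3} hold. The gains can be chosen, depending only on $c_0$, so that every solution has a finite time $T_r$ after which the following hold.
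\begin{enumerate}
\item[(a)] Equation \eqref{Pt} holds, $\hat F=F$, and $|f|+|\dot f|+|\ddot f|+|F|\le C$.
\item[(b)] On any interval in dispatch mode, $|\av F|$ is nonincreasing and is zero after at most one time unit.
\item[(c)] On any interval in recovery mode, the same is true of each $|F_i+\sat\chi_i|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All estimates below hold eventually, and $c_\Lambda$ denotes constants depending only on $c_0$ and $\Lambda$. By \eqref{Pt} and Lemma~\ref{l:volt}, $|M\dot f+Df|\le c\Lambda$. Therefore $|f|+|\dot f|\le c\Lambda$.

The derivative $\dot V$ is a smooth function of $(\delta,V)$, periodic in $\delta$. Hence $P_e^{(j)}$ is a polynomial in $f,\dots,f^{(j-1)}$ with coefficients bounded by $c$, for $j\le3$. For $j=3$ it is affine in $\ddot f$. Differentiating \eqref{net} and using \eqref{Pt}, we obtain successively
\begin{equation}\label{chain}
|\dot P_e|+|\ddot P_e|\le c_\Lambda,\qquad|\ddot f|+|P_e^{(3)}|\le c_\Lambda\varepsilon^{-1},\qquad|f^{(3)}|+|f^{(4)}|\le c_\Lambda\varepsilon^{-3}.
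\end{equation}
For large $L$ and $\beta$, Lemmas~\ref{l:diff} and~\ref{l:avg} now give $\hat F=F$ and $\hat s=\av F\one$.

Apply $\Pi$ to the frequency equation, and note that $a\Pi r=a\rho=\rho$. This gives
\begin{equation}\label{Feq}
M\dot F=-DF+q\av\omega+\rho+d,
\end{equation}
where
\[
d=-\big[\mathcal Q^{-1}\mathcal R+\Pi P_d+P_e\big]-\big[\Pi P_e-P_e\big]+\big[\Pi(ar)-a\Pi r\big].
\]
The first bracket has norm at most $c$. The second has norm at most $c_\Lambda\varepsilon$, by \eqref{chain}. The third equals $\sum_{j=1}^3\binom3j\varepsilon^ja^{(j)}(1+\varepsilon\partial)^{3-j}r$, which has norm at most $c\Lambda\varepsilon$ by \eqref{filt}. Choosing $\varepsilon$ small in terms of $\Lambda$ thus gives $|d|\le c$, with $c$ \emph{independent of $\Lambda$}.

Next we use the passivity of \eqref{Feq}. In dispatch mode, $F^Tq\av\omega=-\Lambda|q^TF|\le0$. In recovery mode, $F_i\rho_i\le0$ if $|F_i|>1$, and $F_i\rho_i\le\Lambda$ otherwise. In both modes,
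\[
\partial\big(\tfrac12F^TMF\big)\le-F^TDF+c|F|+n\Lambda .
\]
Consequently $|F|\le c\sqrt\Lambda$, which completes (a).

Let $s=\av F$ in dispatch mode and $s=F_i+\sat\chi_i$ in recovery mode, where $\dot\chi=F$. In $\dot s$, the term $-\Lambda\sgn s$ has coefficient $q^TM^{-1}q/q^T\one$ or $M_i^{-1}$, respectively. All other terms are bounded by $c\sqrt\Lambda$. Hence
\[
|s|\le c\sqrt\Lambda,\qquad\partial|s|\le-\Lambda/c+c\sqrt\Lambda\quad\text{when }s\ne0 .
\]
The constants here depend only on $c_0$. So $\Lambda$ can be fixed first, large enough for (b) and (c) to hold.
\end{IEEEproof}

It remains to show that the alarms stop. The next lemma shows that a late recovery aimed close to the operating point is the last one. Let $\dist$ be the distance on $\mathbb T^n$ and put
\[
\Delta_k=(\Pi\delta-\hat\delta)(\tau_k).
\]
By \eqref{net} and \eqref{tg}, this vector is determined by $\tau_k$ and the state at that time.

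\begin{lemma}\label{l:capt}(\textbf{Capture after a recovery})
Let Assumptions~\ref{a1}--\ref{a3} hold, with the gains of Lemma~\ref{l:slide}. There are $\nu,\varrho_0\in(0,1]$, depending only on $c_0$, $\kappa$ and the gains, with the following property. If $|\dot p|\le\nu b$ for all large $t$, then every solution with infinitely many alarms satisfies
\begin{equation}\label{miss}
\dist\big(\zeta_k+\Delta_k,\overline\delta(t_k)\big)>\varrho_0\qquad\text{for all large }k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that the inequality fails for infinitely many $k$. We let $k\to\infty$ along these indices and write $o(1)$ for quantities that tend to zero. Note that $\tau_k\to\infty$ and $\ell_k\ge k$.

\emph{Step 1: the state at the end of the recovery.}
After $T_r$, the vector $\Pi\delta-\hat\delta$ is constant, because its derivative is $F-\hat F=0$. On the $k$-th recovery interval we thus have $\chi=\Pi(\delta-\delta^*)$, where $\delta^*=\zeta_k+\Delta_k$. Shifting the curve $\overline\delta$ by an element of $2\pi\mathbb Z^n$ preserves Assumption~\ref{a2}. We may therefore assume $|\delta^*-\overline\delta(t_k)|\le\varrho_0$.

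By Lemma~\ref{l:slide}, $|\chi|\le C$ on $[\tau_k+2,\tau_k+3]$, and $\dot\chi_i=-\sat\chi_i$ on $[\tau_k+3,t_k]$. Hence $|\chi|+|\dot\chi|\le Ce^{-(t-\tau_k)}$ throughout the recovery.

The linear equations $\Pi(\delta-\delta^*)=\chi$ and $\Pi f=\dot\chi$ have the triple pole $-1/\varepsilon\le-1$. Their initial data at $\tau_k+2$ are bounded by $C$, by Lemma~\ref{l:slide}(a) and the bound on $\chi$. It follows that
\[
|\delta-\delta^*|+|f|+|\dot f|+|\ddot f|+|f^{(3)}|\le Ce^{-(t-\tau_k)/2}\qquad\text{on }[\tau_k+2,t_k].
\]
Apply \eqref{contr} with $\xi=V-V^*(\delta^*)$ and $d=(E(\delta^*)-E(\delta))V^*(\delta^*)$. This gives $V(t_k)=V^*(\delta^*)+o(1)$. By the voltage equation and its derivative, $\dot V$ and $\ddot V$ are $o(1)$ at $t_k$. So are $\dot P_e$ and $\ddot P_e$. Since $V^*$ is Lipschitz,
\begin{equation}\label{end}
|z(t_k)|+|P_e(t_k)-p(t_k)|\le C\varrho_0+o(1).
\end{equation}

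\emph{Step 2: the offset at the end of the recovery.}
By \eqref{Pt}, equation \eqref{offset} holds with $\tilde r=ar$. During the recovery $a=1$, so
\[
N^Tr=N^T(M\dot f+Df+P_e-p).
\]
For large $t$ we have $|\dot p|\le\nu$ and $|p^{(3)}|\le c$. Taylor's formula for $\dot p$ with step $\sqrt\nu$ gives $|\ddot p|\le c\sqrt\nu$. Together with Step~1, this bounds $N^Tr$ and its first two derivatives at $t_k$ by $C(\varrho_0+\sqrt\nu)+o(1)$.

\emph{Step 3: the following dispatch interval.}
On $[t_k,\tau_{k+1}]$ we have $\Pi N^Tr=0$ and $\Pi y=\av F$. By Step~1, the values of $y,\dot y,\ddot y$ and $\av F$ at $t_k$ are $o(1)$. By Lemma~\ref{l:slide}(b), $\av F$ stays $o(1)$ and vanishes after $t_k+1$. Hence the perturbation in \eqref{red} satisfies
\[
|\varphi(t)|+|y(t)|\le\big(C(\varrho_0+\sqrt\nu)+o(1)\big)e^{-(t-t_k)/2}.
\]
Choose $\varrho_0$ and $\nu$ so small that, by this bound and \eqref{end}, Lemma~\ref{l:iss} applies with $t'=t_k$ for large $k$. Using $f=N\dot x+y\one$ and \eqref{band}, we obtain
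\begin{equation}\label{fbound}
|f(t)|\le Ce^{-\gamma(t-t_k)}+C\nu\,b(t)\qquad\text{on }[t_k,\tau_{k+1}].
\end{equation}
This $C$ does not depend on $\nu$ or $\varrho_0$. Decrease $\nu$ so that $C\nu\le\frac12$.

Finally, put $t=\tau_{k+1}$ and $s=t-t_k\ge\ell_k\ge1$. By \eqref{sup} and \eqref{band},
\[
k/s\le b(\tau_k)\le(3+\ell_k+s)\,b(t)\le5s\,b(t).
\]
Thus $Ce^{-\gamma s}\le5Cs^2e^{-\gamma s}\,b(t)/k<\frac12b(t)$ for large $k$. Now \eqref{fbound} gives $|f(\tau_{k+1})|<b(\tau_{k+1})$, which contradicts \eqref{sup}.
\end{IEEEproof}

We can now prove the main result. When the $\zeta_k$ are random, solutions are understood to be non-anticipating: $\zeta_k$ is independent of the earlier draws and of the solution up to time $\tau_k$.

\begin{theorem}\label{main}(\textbf{Main result: distributed OLFC from every initial state})
Let Assumptions~\ref{a1}--\ref{a3} hold. Consider system \eqref{net}, \eqref{tg} with the controller \eqref{ref}--\eqref{sup} and the gains of Lemma~\ref{l:slide}. Let $\nu>0$ be the constant of Lemma~\ref{l:capt}, and suppose that
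\begin{equation}\label{rate}
|\dot p(t)|\le\nu\,b(t)\qquad\text{for all large }t .
\end{equation}
Suppose also that one of the following holds:
\begin{enumerate}
\item[(R)] the $\zeta_k$ are independent and uniformly distributed on $\mathbb T^n$;
\item[(D)] $\overline\delta(t)$ converges, and $(\zeta_k)$ is a fixed dense sequence in $\mathbb T^n$.
\end{enumerate}
Take any initial state of \eqref{net}, \eqref{tg}. Then $u$ is continuous and $f,V,P_t,P_g,u$ are bounded. With probability one in case (R), and along every solution in case (D), there are finitely many alarms, and the following hold after a finite time.
\begin{enumerate}
\item[(i)] The marginal costs $\mathcal Q_iP_{ti}+\mathcal R_i$ are equal, and $P_t=\Opt(P_d+M\dot f+Df)$.
\item[(ii)] $\Pi\av f=0$, so that $\av f$ tends to zero exponentially.
\item[(iii)] $\max_i|f_i(t)|<b(t)$ and $|P_t(t)-P_t^{opt}(t)|\le c\,b(t)$.
\end{enumerate}
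In particular, Objectives~1 and~2 are achieved if $b(t)\to0$.
\end{theorem}
\begin{IEEEproof}
Continuity follows from \eqref{input} and boundedness from Lemma~\ref{l:track}.

Consider case (D), and suppose there are infinitely many alarms. The vectors $\Delta_k$ are eventually constant, so $\overline\delta(t_k)-\Delta_k$ converges. A dense sequence enters every ball of $\mathbb T^n$ infinitely often. This contradicts \eqref{miss}.

Consider case (R). Let $\pi_0>0$ be the normalized volume of a ball of radius $\varrho_0$ in $\mathbb T^n$. Both $\Delta_k$ and $t_k$ are determined by the solution up to $\tau_k$. Given this past and $\tau_k<\infty$, the inequality in \eqref{miss} therefore holds with probability $1-\pi_0$. The probability that the alarms $k_0+1,\dots,k_0+m$ all occur and all satisfy it is at most $(1-\pi_0)^m$. Let $m\to\infty$ and take the union over $k_0$. By Lemma~\ref{l:capt}, infinitely many alarms occur with probability zero.

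Now fix a solution with finitely many alarms. Eventually the mode is dispatch and $a=0$. By \eqref{Pt}, every marginal cost then equals $\av\psi$. Summing the frequency equations gives $\one^TP_t=\one^T(P_d+M\dot f+Df)$. This proves (i). Lemma~\ref{l:slide}(b) gives (ii). The absence of further alarms gives the frequency bound in (iii).

For the dispatch error, differentiate \eqref{red}:
\[
M_Nx^{(3)}+D_N\ddot x=N^T(\dot p-\dot P_e)+\dot\varphi .
\]
By (ii), $\dot\varphi$ and $\dot y$ decay exponentially, so they are $o(b)$. By \eqref{rate} and Lemma~\ref{l:volt}, the right-hand side is eventually at most $cb$ in norm. This equation for $\ddot x$ is exponentially stable, so \eqref{band} gives $|\ddot x|\le cb$ eventually. Hence $|\dot f|\le cb$ eventually. By (i) and \eqref{opt},
\[
P_t-P_t^{opt}=q\,\one^T(M\dot f+Df)/\one^Tq ,
\]
which completes (iii).
\end{IEEEproof}

\begin{corollary}\label{iff}(\textbf{Solvability of OLFC})
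Under Assumptions~\ref{a1}--\ref{a3}, the following are equivalent.
\begin{enumerate}
\item[(a)] Some input achieves Objectives~1 and~2 from some initial state.
\item[(b)] $\dot p(t)\to0$.
\item[(c)] For some band $b$, the proposed controller with the choice (R) achieves Objectives~1 and~2 from every initial state with probability one, and equalizes the marginal costs in finite time.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Statement (c) implies (a), and (a) implies (b) by Lemma~\ref{l:nec}. Assume (b) and define
\[
g(s)=\min\Big\{1,\ \sqrt{|\dot p(s)|}+\frac1{1+s}\Big\},\qquad b(t)=\sup_{s\ge0}\,g(s)\min\Big\{1,\frac{1+s}{1+t}\Big\}.
\]
Then $b$ is a band, $b\ge g$, and $b\to0$ because $g\to0$. For large $t$ we have $|\dot p|\le b^2\le\nu b$. Theorem~\ref{main} gives (c).
\end{IEEEproof}

Choosing the band requires a decay envelope for $\dot p$, but not the demand itself. For example, the single band $b=1/\ln(e+t)$ serves all demands with $\dot p=o(1/\ln t)$.

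\begin{remark}(\textbf{Comparison with} \cite{source})
For a constant demand, $\dot p=0$ and $\overline\delta$ can be taken constant. Case (D), with any band tending to zero, then gives the conclusion of \cite[Theorem~1]{source} from every initial state, together with (i). The same holds for $P_d(t)=P_0+q\,m(t)$, where $P_0$ is constant and $m$ is any scalar signal allowed by Assumption~\ref{a1}. In \cite{tbd}, such a signal must come from a known exosystem. We use no counterpart of the assumed bound $|\phi_i|\le\Phi_i$ in \cite[(32)]{source}.
\end{remark}

\begin{remark}(\textbf{Persistent variations})
With a constant band, Theorem~\ref{main} tolerates a persistent drift of the transfers proportional to $b$. By \eqref{lower} with $h=1$, errors of order $b$ force the average drift $m_1$ to be of order $b$, for any controller. Lemmas~\ref{l:track} and~\ref{l:slide} use neither Assumption~\ref{a2} nor \eqref{rate}. If the alarms are disabled, (i) and (ii) therefore hold along every solution and for every demand allowed by Assumption~\ref{a1}. In that case (iii) is not guaranteed.
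\end{remark}

\begin{remark}(\textbf{Limitations})
The analysis assumes exact measurements, no delay in the signals $\lambda_i$ and $\hat s_i$, and no actuator limits. The gains are conservative. The recovery mode moves the angles deliberately and may cause large transients. The bound $\pi_0$ on its success probability can be exponentially small in $n$. We give no bound on the settling time and do not claim Lyapunov stability of the full closed loop. The conclusions concern $f$ and $P_t$; the angles may settle near another operating point that carries the same transfers.
\end{remark}

\section{Case study}\label{s:case}
We illustrate the results analytically on two areas. Take $\mathcal T=X=\mathcal Q=I$, $\overline E_f=\one$, $\mathcal R=0$ and $B_{11}=B_{22}=B_{12}=-1$. Put $\vartheta=\delta_1-\delta_2$. Then $p_1=-p_2=\frac12(P_{d2}-P_{d1})$ and $P_{e1}=V_1V_2\sin\vartheta$. At $\vartheta=0$ and $V=\one$, the Hessian in Assumption~\ref{a2} is positive definite. By the implicit function theorem, that assumption holds whenever $|p|$ stays small. Let $m$ be any signal allowed by Assumption~\ref{a1}, and let $A>0$ be small.

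First take $P_{d1},P_{d2}=m(t)\pm A\sin\sqrt{1+t}$. The transfers never settle, and neither need the total demand. Still, $\dot p=O(t^{-1/2})$. Theorem~\ref{main} with $b=(1+t)^{-1/3}$ gives both objectives with probability one.

Next take $P_{d1},P_{d2}=m(t)\pm A\sin t$. By Lemma~\ref{l:nec}, no input achieves both objectives. With a constant band satisfying $\sqrt2A\le\nu b$, Theorem~\ref{main} still gives, with probability one, exactly equal marginal costs and frequencies within the band after a finite time.

Finally, this network shows that Theorem~\ref{main} cannot be strengthened to give $f=0$ in finite time as well. Take a constant demand with small $p\ne0$, and let $V_1(0)\ne V_2(0)$. The variables $V_\pm=\frac12(V_1\pm V_2)$ satisfy
\[
\dot V_+=1-(2-\cos\vartheta)V_+,\qquad\dot V_-=-(2+\cos\vartheta)V_- .
\]
Thus $V_-$ never vanishes, whatever the input. Suppose that $f=0$ and the marginal costs are equal on some interval. There $\vartheta$ is constant and $(V_+^2-V_-^2)\sin\vartheta=p_1\ne0$, so $V_+^2-V_-^2$ is constant. But $V_+$ is a positive constant plus a multiple of a decaying exponential. Its square therefore contains either no decaying exponential or two with distinct rates, whereas $V_-^2$ is exactly one. This is a contradiction.

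\section{Conclusions}\label{s:concl}
We have studied OLFC for a lossless network with voltage and turbine-governor dynamics, assuming a known bound on the data and a uniformly secure optimal operating point. In this setting, both objectives can be achieved exactly when the drift of the optimal transfers tends to zero. A distributed sliding mode controller with a suitable band then achieves them from every initial state with probability one, and it equalizes the marginal costs in finite time. No randomness is needed if the operating point converges. Open questions include the effect of noise and actuator limits, and whether a deterministic supervisor suffices when the operating point keeps moving.

\end{document}
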